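# Sharp Comparisons of Asymptotic Error for Temporal Difference Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias-variance bounds of Kearns and Singh predict that longer temporal difference (TD) backups settle at a higher error. We determine by how much the true errors can violate this prediction. Let $k\le\ell$ and $d=\gcd(k,\ell)$. With many trajectories per phase, the worst-case ratio of the asymptotic error of phased TD($k$) to that of phased TD($\ell$) is exactly $\ell/d$. When trajectories are allocated according to the stationary distribution, it is exactly $\lceil \ell/(\ell-k+d)\rceil$. This equals 1 if and only if $k$ divides $\ell$, so backup lengths are then ordered by divisibility rather than by size. We also give the sharp constant for doubly stochastic chains, and finite-sample comparisons. For TD($\lambda$) the prediction fails on every irreducible chain with random TD errors: a small positive $\lambda$ beats $\lambda=0$ at every state.

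## 1 Introduction

In *policy evaluation*, we estimate the discounted value of a fixed policy in a Markov decision process (MDP) from sampled trajectories. *Temporal difference* methods [10] combine observed rewards with their own current estimates. TD($k$) observes $k$ rewards before consulting its estimate, and TD($\lambda$) averages these backups with geometric weights. Kearns and Singh [6] studied *phased* versions of both, which average a fresh batch of trajectories from each state in every phase. Their upper bounds predict that increasing $k$ or $\lambda$ speeds up convergence and raises the asymptotic error. Their experiment on a ring agrees.

An ordering of upper bounds need not be an ordering of errors. We therefore ask: *on one and the same MDP, how much worse can the asymptote of a short backup be than that of a long one?*

The closest result is due to Pan and Schölkopf [7]. They prove that the limiting variance of phased TD($k$) never exceeds that of Monte Carlo. They also prove that, from a common estimate, $m$ phases of TD($k$) have no more variance than a single phase of TD($mk$). Neither statement compares the asymptotes of two finite backup lengths, and we will see that the second does not extend to them.

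Singh and Dayan [8] computed exact learning curves for particular chains. Later work gives upper bounds that are explicit in the backup length [1, 5], explains the advantage of batch TD by the pooling of trajectories [2], and compares the variances of individual backups [3].

In this paper we compare the errors themselves. With $d=\gcd(k,\ell)$, the worst-case ratio of the asymptotic error of TD($k$) to that of TD($\ell$) is as follows.

| Setting | $k\le \ell$ | $k>\ell$ |
|---|---|---|
| Uniform sampling | $\ell/d$ | $\infty$ |
| On-policy sampling | $\lceil \ell/(\ell-k+d)\rceil$ | $\infty$ |
| Both (doubly stochastic chains) | $1$ if $k$ divides $\ell$, else $2$ | $1+\lceil (k-d)/\ell\rceil$ |

Our contributions are:

1. Matching upper and lower bounds for every entry, in the limit of large batches. All three rows hold for the largest mean squared error. The first two also hold for the expectation of the maximum error studied in [6].
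2. Finite-sample versions of the last two rows for mean squared error, with a correction that does not depend on the discount factor.
3. A characterization of the rankings of backup lengths that can occur at a state of a doubly stochastic chain.
4. A proof that $\lambda=0$ is never optimal on an irreducible chain with random TD errors, and that it is the only $\lambda$ that can be unboundedly worse than a fixed larger value below 1.

We also explain why the ring of [6] behaves as predicted.

## 2 Technical Preliminaries

Fix a policy in a finite MDP. Let $P$ be its transition matrix, $\gamma\in(0,1)$ the discount factor, and $V$ the value function. Rewards lie in $[-1,1]$. Put $A=\gamma P$ and $Q=\gamma^2P$. Products, quotients and inequalities of vectors are entrywise, $\preceq$ is the positive semidefinite order, and $k\mathbb N=\{0,k,2k,\dots\}$.

Along a trajectory, the TD errors $\delta_j=r_j+\gamma V(s_{j+1})-V(s_j)$ are martingale differences. Let $\sigma^2(x)=\mathbf E[\delta_0^2\mid s_0=x]$. As in [9], the variance of $\sum_{j<k}\gamma^j\delta_j$, as a function of the start state, is
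$$w_k=\sum_{j<k}Q^j\sigma^2 .$$
We assume $\sigma^2\not\equiv0$, since otherwise all asymptotic errors vanish.

In each phase we receive $n_x\ge 1$ independent trajectories from every state $x$. We write $\mathbf n=(n_x)$. Phased TD($k$) sets
$$\hat V_t(x)=\frac1{n_x}\sum_{i=1}^{n_x}\Big(r^i_0+\dots+\gamma^{k-1}r^i_{k-1}+\gamma^k\hat V_{t-1}(s^i_k)\Big).$$
Phased TD($\lambda$) averages the right side over $k$ with weights $(1-\lambda)\lambda^{k-1}$. As in [6], methods are compared at equal numbers of trajectories.

In either case $e_t=\hat V_t-V$ satisfies $e_t=\xi_t+\hat B_te_{t-1}$. The pairs $(\xi_t,\hat B_t)$ are i.i.d., $\xi_t$ is bounded and centered, and $\|\hat B_t\|_\infty\le\gamma$. So from any initial estimate, $e_t$ converges in law and in all moments to the bounded, centered vector
$$e=\xi_0+\hat B_0\xi_{-1}+\hat B_0\hat B_{-1}\xi_{-2}+\cdots .$$
For TD($k$), let $\Sigma_k$ be the covariance of $e$ and $v_k$ its diagonal. Our two measures of asymptotic error are
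$$\Delta_k=\mathbf E\|e\|_\infty,\qquad M_k=\max_s v_k(s).$$

**Lemma 1** *(Second Moments) There is a vector $\tau_k\ge w_k/\mathbf n$ such that*
$$\Sigma_k=\sum_{b\in k\mathbb N}A^b\,\mathrm{diag}(\tau_k)\,(A^b)^\top,\qquad (\mathbf n-1)\tau_k=w_k-(I-Q^k)v_k. \tag{1}$$

**Proof:** Work in the stationary regime. Given $e_{t-1}$, the coordinates of $e_t$ are independent, with mean $A^ke_{t-1}$. Let $\tau_k$ list their expected conditional variances. Then $\Sigma_k=A^k\Sigma_k(A^k)^\top+\mathrm{diag}(\tau_k)$, which gives the series.

The error of a single backup is $\sum_{j<k}\gamma^j\delta_j+\gamma^ke_{t-1}(s_k)$. Its second moment is $w_k+Q^kv_k$, because $e_{t-1}$ is centered and independent of the trajectory. Its conditional mean has second moment $v_k-\tau_k$. Hence
$$\mathbf n\tau_k=w_k+Q^kv_k-(v_k-\tau_k).$$
Finally, Jensen's inequality gives $v_k-\tau_k\le Q^kv_k$, so $\mathbf n\tau_k\ge w_k$. □

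A *sampling profile* is a positive vector $\nu$. It is *uniform* if $\nu\equiv1$, which is the setting of [6], and *on-policy* if $\nu P=\nu$. Define
$$\Psi_b(h)=A^b\,\mathrm{diag}(h/\nu)\,(A^b)^\top,\qquad H_b(s,x)=A^b(s,x)^2/\nu(x),$$
so that $H_bh$ is the diagonal of $\Psi_b(h)$. Let
$$Z_k=\sum_{b\in k\mathbb N}A^b\zeta_b, \tag{2}$$
where the $\zeta_b(x)$ are independent centered Gaussians of variance $w_k(x)/\nu(x)$. The covariance of $Z_k$ is $\Gamma_k=\sum_{b\in k\mathbb N}\Psi_b(w_k)$. Write $u_k$ for its diagonal and $U_k=\max_su_k(s)$.

**Lemma 2** *(Large Batches) If $n_x=\lceil n\nu(x)\rceil$ and $n\to\infty$, then $nv_k\to u_k$ and $\sqrt n\,\Delta_k\to\mathbf E\|Z_k\|_\infty$.*

**Proof:** Backups are bounded, so $\tau_k=O(1/n)$, and $v_k=O(1/n)$ by (1). The second identity in (1) now gives $n\tau_k\to w_k/\nu$, which proves the first claim. Next,
$$e=\sum_{m\ge0}A^{km}\big(\xi_{-m}+(\hat B_{-m}-A^k)e_{-m-1}\big).$$
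The factors $\hat B_{-m}-A^k$ and $e_{-m-1}$ are independent and are $O(n^{-1/2})$ in $L^2$. Their products therefore contribute $O(1/n)$ in total. The central limit theorem applies to each $\sqrt n\,\xi_{-m}$, and the rescaled series converges in $L^2$ uniformly in $n$. So $\sqrt n\,e$ converges in law to $Z_k$. Its second moments are bounded, so the expected norms converge. □

The *worst-case ratio* for $\Delta$ over a class of problems is the supremum of $\lim_{n}\Delta_k/\Delta_\ell$ over that class and over all $\gamma$. The worst-case ratio for $M$ is defined in the same way. By Lemma 2, we must compare $\mathbf E\|Z_k\|_\infty$ with $\mathbf E\|Z_\ell\|_\infty$, and $U_k$ with $U_\ell$.

Equation (2) cuts the future of a state into *blocks* $[b,b+k)$, with one term per block. The noise in a block is averaged over the states at which that block may begin, which is the pooling effect of [2, 7]. Under on-policy sampling, a later cut always pools at least as well.

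**Lemma 3** *(Later Cuts) If $\nu P=\nu$ and $h\ge0$, then $\Psi_{b+j}(h)\preceq\Psi_b(Q^jh)$ for all $b,j\ge0$. In particular, $H_{b+j}\le H_bQ^j$ entrywise.*

**Proof:** For any vector $f$, the Cauchy–Schwarz inequality and $\nu P^j=\nu$ give
$$\Big(\sum_xf(x)P^j(x,y)\Big)^2\le\nu(y)\sum_x\frac{f(x)^2}{\nu(x)}P^j(x,y).$$
Multiplying by $\gamma^{2j}h(y)/\nu(y)$ and summing over $y$ proves the case $b=0$. For general $b$, multiply by $A^b$ on the left and $(A^b)^\top$ on the right. For the last claim, take diagonals with $h$ the indicator of a state. □

## 3 Comparing the Errors of TD Updates

Throughout, $d=\gcd(k,\ell)$.

**Theorem 1** *(Uniform Sampling) Over all MDPs with $\nu\equiv1$, the worst-case ratios for $\Delta$ and for $M$ both equal $\ell/d$ if $k\le\ell$. Both are infinite if $k>\ell$. The upper bound holds for every profile $\nu$.*

**Proof:** *Upper bound.* Let $k\le\ell$ and $C=\ell/d$. Every multiple of $k$ can be written uniquely as $jd+c$ with $0\le j<C$ and $c\in\ell\mathbb N$. Since $w_k\le w_\ell$,
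$$\Gamma_k\preceq\sum_{j<C}A^{jD}\,\Gamma_\ell\,(A^{jD})^\top \tag{3}$$
with $D=d$.

Any inequality of the form (3) bounds both ratios by $C$. Each summand has diagonal at most $U_\ell$ by Jensen's inequality, so $U_k\le CU_\ell$. Now let the $Z^j$ be independent copies of $Z_\ell$. By (3), $\sum_jA^{jD}Z^j$ is distributed as $Z_k$ plus an independent centered Gaussian. Therefore
$$\mathbf E\|Z_k\|_\infty\le\mathbf E\Big\|\sum_{j<C}A^{jD}Z^j\Big\|_\infty\le C\,\mathbf E\|Z_\ell\|_\infty .$$

*Two Gaussian facts.* To make maxima add, we use a hierarchy as in Derrida's generalized random energy model [4]. Fix integers $m$ and $N$. Let $T_j=2^{g^{m-j}}$ for $0\le j<m$ and $T_m=1$, where the integer $g$ tends to infinity. Thus $T_{j+1}$ divides $T_j$, and $\ln T_{j+1}=o(\ln T_j)$. When treating $M$ we put $\theta_j=1$. When treating $\Delta$ we put $\theta_j=1/(2\ln T_j)$ and use the following facts.

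(G1) Let the $\eta_j(i)$, $i\in\mathbb Z_{T_j}$, be independent $\mathcal N(0,\theta_j)$ variables, and let $\alpha_j\ge\alpha>0$. Then
$$\mathbf E\max_i\sum_{j<m}\alpha_j\eta_j(i\bmod T_j)\ge\alpha m(1-o(1)).$$
To see this, choose the residues of $i$ greedily for $j=m-1,\dots,0$. Step $j$ maximizes over $T_j/T_{j+1}$ fresh variables. Their expected maximum is $(1+o(1))\sqrt{2\theta_j\ln(T_j/T_{j+1})}$, which tends to 1.

(G2) Let $Y$ be the largest modulus among at most $NT_j$ centered Gaussians of variance at most $\rho\theta_j$, where $\rho\le1$. Then $\mathbf E(Y-\sqrt\rho)_+\le N/\ln T_j=o(1)$. This follows by integrating the union bound $\Pr[Y>\sqrt\rho\,(1+y)]\le2NT_j^{-2y}$.

*Lower bound.* Let $L=k+\mathrm{lcm}(k,\ell)$. Then $k\mid L$, $\gcd(L,\ell)=d$, and $L\ge\max(k,\ell)$. The chain passes through $m$ segments of $L$ layers each, advancing one layer per step, and is then absorbed.

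A state in segment $j$ consists of a layer, a tag in $\mathbb Z_{T_j}$, and a position. Each segment has one *narrow* layer with a single position. Its other layers have $N$ positions. Every step redraws the position uniformly. The tag is kept, except that it is reduced modulo $T_{j+1}$ on entering segment $j+1$.

The last layer of segment $j$ is *noisy*: its reward is $\pm\sqrt{\theta_j}$ with equal probabilities. All other rewards are zero, so $V=0$.

Consider (2) for backup length $k$ or $\ell$, at a state in layer $a$. A block contains at most one noisy layer. If it contains the noisy layer of segment $j$, then it begins in that segment. Call such a block *full* if it is the first block or begins in a narrow layer. Apart from discounting, its term has variance $\theta_j$ if it is full, and $\theta_j/N$ otherwise. As the state ranges over layer $a$, this term ranges over at most $NT_j$ random variables.

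We place the narrow layers as follows.

- If $k\le\ell$, the narrow layer is the noisy layer, and we take $m=p\ell/d$ for an integer $p$. Since $L$ has additive order $\ell/d$ modulo $\ell$, at most $p$ narrow layers are congruent to $a$ modulo $\ell$.
- If $k>\ell$, the narrow layer comes $k-1$ steps before the noisy one, and we put $p=0$. A block of length $\ell$ that begins there does not reach the noise.

In both cases TD($\ell$) has at most $p+1$ full blocks from any state. From the first narrow layer, TD($k$) has $m$ full blocks, and their terms have the form in (G1). With the respective choices of $\theta_j$, we obtain
$$\frac{U_k}{U_\ell}\ge\frac{\gamma^{2mL}\,m}{p+1+m/N},\qquad
\frac{\mathbf E\|Z_k\|_\infty}{\mathbf E\|Z_\ell\|_\infty}\ge\frac{\gamma^{mL}\,m\,(1-o(1))}{p+1+m/\sqrt N+o(1)}.$$
In the second denominator we summed the excesses in (G2) over all pairs $(a,j)$, whose number does not depend on $g$. Now let $g\to\infty$, $N\to\infty$, $\gamma\to1$ and $m\to\infty$, in that order. □

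A short backup loses when its cuts fall on bottlenecks that the cuts of the longer backup usually miss. For example, TD(9) can settle at nearly ten times the error of TD(10). Likewise, any schedule that eventually stays at $k=1$ can end up nearly $\ell$ times worse than the fixed length $\ell$.

On-policy sampling gives bottlenecks more trajectories. The next theorem measures how much this helps.

**Theorem 2** *(On-Policy Sampling) Over all irreducible chains with $\nu P=\nu$, the worst-case ratios for $\Delta$ and for $M$ both equal*
$$\Big\lceil\frac{\ell}{\ell-k+d}\Big\rceil$$
*if $k\le\ell$. Both are infinite if $k>\ell$.*

**Proof:** *Upper bound.* Let $k\le\ell$, $D=\ell-k+d$ and $C=\lceil\ell/D\rceil$. Let $\Lambda$ be the set of numbers $jD+c$ with $0\le j<C$ and $c\in\ell\mathbb N$. These are distinct multiples of $d$, and consecutive ones differ by at most $D$.

For $b\in k\mathbb N$, let $c(b)$ be the largest element of $\Lambda$ that is at most $b$. Then $b-c(b)\le D-d=\ell-k$, so the block $[b,b+k)$ lies inside $[c(b),c(b)+\ell)$. The blocks with a given $c(b)=c$ are disjoint. Hence Lemma 3 gives
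$$\sum_{b:\,c(b)=c}\Psi_b(w_k)\preceq\Psi_c\Big(\sum_{b:\,c(b)=c}Q^{b-c}w_k\Big)\preceq\Psi_c(w_\ell).$$
Summing over $c\in\Lambda$ yields (3).

*Lower bound.* Let $K=\max(k,\ell)$. Take $m=C$ if $k\le\ell$ and $m=1$ otherwise, with $T_j$ and $\theta_j$ as before. Put $b_0=0$. For $0<j<m$, choose multiples $b_j$ of $k$ with
$$b_j\equiv jD \pmod \ell,\qquad b_j\ge b_{j-1}+K .$$
This is possible because $d\mid D$.

The chain has layers $0,\dots,b_{m-1}+K$. Layer $0$ has $T_0$ states, the layers in $(b_{j-1},b_j]$ have $T_j$ states, and the layers after $b_{m-1}$ have one state. Each step advances one layer and reduces the state's index modulo the size of the new layer. The last layer jumps to a uniform state of layer 0. This chain is irreducible, and $\nu(x)=1/(\text{size of the layer of }x)$ is invariant.

The reward in layer $b_j+k-1$ is $\pm\sqrt{\theta_j/T_j}$ with equal probabilities. All other rewards are zero.

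Start in layer $a$, and number the subsequent layers without wrapping around. A block that begins after $b_{m-1}$ begins at a uniform state of its layer. All such blocks together contribute one Gaussian, common to all states of layer $a$. Its variance is at most $\|\sigma^2\|_\infty/(1-\gamma^2)=o(1)$.

A block that begins at $c\le b_{m-1}$ begins at a deterministic state and contains at most one noisy layer. Suppose that it contains layer $b_j+k-1$. There are two cases.

- If $c\le b_j$, then layer $c$ has $T_j$ states, and the term has variance $\theta_j$ apart from discounting. We call such a block *full*.
- If $c>b_j$, the term has variance at most $\theta_jT_{j+1}/T_j=o(\theta_j)$.

In either case the term ranges over at most $T_j$ random variables as the start state ranges over layer $a$.

From layer 0, TD($k$) has $m$ full blocks, and their terms have the form in (G1). For TD($\ell$), a full block for index $j$ must begin at some $c\ge a$ with $b_j-(\ell-k)\le c\le b_j$. This is impossible if $k>\ell$. If $k\le\ell$, it forces $a=0$ when $j=0$, and
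$$a\bmod\ell\in[(j-1)D+d,\ jD]$$
when $j\ge1$. These intervals are disjoint subsets of $[1,\ell-1]$. So TD($\ell$) has at most one full block from any state.

By these counts and (G2), $U_\ell$ and $\mathbf E\|Z_\ell\|_\infty$ are at most $1+o(1)$ if $k\le\ell$, and are $o(1)$ if $k>\ell$. By (G1), the corresponding quantities for TD($k$) are at least $\gamma^{2(b_{m-1}+K)}m(1-o(1))$. Let $g\to\infty$ and then $\gamma\to1$. □

The constant in Theorem 2 equals 1 exactly when $k\mid\ell$, and it is at most 2 when $\ell\ge2k$. It is large for neighboring lengths: TD(9) can still be nearly five times worse than TD(10).

When $P$ is doubly stochastic, uniform sampling is also on-policy. The ratio is then bounded in both directions.

**Theorem 3** *(Doubly Stochastic Chains) Over doubly stochastic chains with $\nu\equiv1$, the worst-case ratio for $M$ equals $1+\lceil(k-d)/\ell\rceil$, for all $k$ and $\ell$.*

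**Proof:** *Upper bound.* For $c\in d\mathbb N$, let $J_c=H_cQ^d-H_{c+d}$. This matrix is nonnegative by Lemma 3, and
$$\sum_{c\in d\mathbb N}J_c\mathbf 1\le\sum_{c\in d\mathbb N}(H_c-H_{c+d})\mathbf 1=\mathbf 1 .$$
For $r\ge d$ we have $w_r=w_d+Q^dw_{r-d}$, so
$$H_cw_r=H_cw_d+J_cw_{r-d}+H_{c+d}w_{r-d}.$$
Apply this identity $k/d$ times to each term $H_bw_k$ of $u_k$. We get $u_k=u_d+\sum_{c\in d\mathbb N}J_cw_{r(c)}$, where $0\le r(c)\le k-d$. Hence
$$u_d\le u_k\le u_d+\|w_{k-d}\|_\infty\mathbf 1. \tag{4}$$
The argument uses only $d\mid k$, so it also gives $u_d\le u_\ell$.

Let $q=\lceil(k-d)/\ell\rceil$. Then $w_{k-d}\le\sum_{i<q}Q^{i\ell}w_\ell$ and $w_\ell\le u_\ell$. So (4) gives $U_k\le(1+q)U_\ell$.

*Lower bound.* If $q=0$, a one-state chain has ratio 1. Otherwise choose a positive multiple $c$ of $\ell$ with $c\equiv d\pmod k$. Take a cycle of $c+q\ell$ layers with $N$ positions each. Steps into layers $1,\dots,c-1$ keep the position, and all other steps redraw it uniformly. This chain is doubly stochastic. Rewards are fair signs in layers $0,c,c+\ell,\dots,c+(q-1)\ell$, and zero elsewhere.

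Blocks that begin after a redraw contribute $O(1/N)$ in total. So as $N\to\infty$ and then $\gamma\to1$, the variance at a state tends to the number of noisy layers in the remaining blocks.

For TD($k$) from layer 0, these blocks cover $[0,c-d+k)$, which contains $1+q$ noisy layers. For TD($\ell$) from layer $a$, they cover $[0,c)$ if $a=0$, a subset of $(0,c+\ell)$ if $0<a<c$, and $[a,a+\ell)$ if $a\ge c$. Each of these sets contains at most one noisy layer. □

Using the divisor 1 in (4) gives
$$\max(U_1,\|w_k\|_\infty)\le U_k\le U_1+\|w_{k-1}\|_\infty .$$
Thus on these chains the extra variance of a long backup is paid only once. It does not accumulate over phases.

We now remove the large-batch limit.

**Theorem 4** *(Finite Batches) Let $\nu P=\nu$, and define $U_k$ using this $\nu$.*

*(a) If $\nu+1\le\mathbf n\le\kappa\nu$, then $U_k/\kappa\le M_k\le U_k$ for every $k$. So $M_k/M_\ell$ is at most $\kappa$ times the constant of Theorem 2, and at most $\kappa$ times that of Theorem 3 when $\nu$ is constant.*

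*(b) If $\mathbf n=\nu+1$ and $k\mid\ell$, then $v_k(s)\le v_\ell(s)$ at every state $s$.*

**Proof:** Let $G_k=\sum_{b\in k\mathbb N}H_b$, so that $u_k=G_kw_k$ and $v_k=G_k(\nu\tau_k)$. Define
$$\mathcal L_k=G_k(I-Q^k)=H_0-\sum_{b\in k\mathbb N}(H_bQ^k-H_{b+k}).$$
The first expression shows that the row sums of $\mathcal L_k$ are nonnegative. The second, with Lemma 3, shows that its off-diagonal entries are nonpositive. This gives a maximum principle: if $f$ attains a nonnegative maximum at $s$, then $(\mathcal L_kf)(s)\ge0$.

(a) Lemma 1 gives $w_k/\kappa\le\nu\tau_k\le w_k-(I-Q^k)v_k$. Applying $G_k$, we get
$$u_k/\kappa\le v_k\le u_k-\mathcal L_kv_k .$$
The left inequality gives $U_k/\kappa\le M_k$. The right one, at a maximizer of $v_k$, gives $M_k\le U_k$. Rescaling $\nu$ does not change $U_k/U_\ell$, so the earlier theorems apply.

(b) Now $\nu\tau_k=w_k-(I-Q^k)v_k$. The same identity for $\ell$ gives $u_\ell=v_\ell+\mathcal L_\ell v_\ell$. Apply $G_\ell\sum_{i<\ell/k}Q^{ik}$ to the identity for $k$. By Lemma 3 this matrix is entrywise at least $G_k$, so
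$$v_k=G_k(\nu\tau_k)\le G_\ell\big(w_\ell-(I-Q^\ell)v_k\big)=u_\ell-\mathcal L_\ell v_k .$$
Thus $f=v_k-v_\ell$ satisfies $f+\mathcal L_\ell f\le0$. By the maximum principle, $f$ has no positive maximum. □

If $\pi$ is the stationary distribution and $n_x=\lceil n\pi(x)\rceil+1$, we may take $\kappa=1+2/(n\min_x\pi(x))$. On a doubly stochastic chain with $n\ge2$ trajectories per state, we may take $\kappa=n/(n-1)$, and (b) applies. For such chains, (b) is the only constraint on the ranking at a state.

**Corollary** *(Possible Rankings) Consider a strict ranking of $1,\dots,K$. It is the order of increasing $v_k(s)$, for some state $s$ of some uniformly sampled doubly stochastic chain, if and only if every number precedes its proper multiples.*

**Proof:** Necessity follows from Theorem 4(b). (For $n=1$, equation (1) shows that all the $v_k$ coincide.)

For sufficiency, let $r(i)$ be the rank of $i$. Take a cycle of $K!+2K$ layers, whose states carry a branch $i\in\{1,\dots,K\}$ and one of $N$ positions. The step into layer 1 redraws the branch uniformly. In branch $i$, the step into layer $K!+i$ redraws the position uniformly. The reward in that layer and branch is centered, with variance proportional to $3^{-r(i)}\gamma^{-2i}$. All other steps keep both coordinates, and all other rewards vanish.

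From a state $s$ in layer 0, the block containing the noise of branch $i$ begins before the position is redrawn exactly when $k\nmid i$. So as $N\to\infty$, $u_k(s)$ tends to a positive constant, independent of $k$, times $\sum_{i:\,k\nmid i}3^{-r(i)}$. The complementary sum $\sum_{i:\,k\mid i}3^{-r(i)}$ lies between $3^{-r(k)}$ and $\frac32\,3^{-r(k)}$, so it strictly decreases with $r(k)$. Take $N$ large and then $n$ large. □

For instance, there is a doubly stochastic chain with a state at which the lengths, from best to worst, are $1,7,5,3,2,6,4$.

We turn to TD($\lambda$), and write $\Sigma^\lambda$, $v^\lambda$ and $M^\lambda$ for its errors. Averaging backups of different lengths is known to reduce the variance of a single update at a fixed contraction rate [3]. Here the variance of the averaged TD errors rises with $\lambda$, but only to second order. The error inherited from earlier phases falls to first order.

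**Theorem 5** *(Phased TD($\lambda$))*

*(a) For every MDP and every $\mathbf n$,*
$$\Sigma^\lambda=\Sigma^0-\lambda W+O(\lambda^2),\qquad W\succeq\Sigma^0-\mathrm{diag}(\sigma^2/\mathbf n)\succeq0 .$$
*If $P$ is irreducible, then $v^\lambda(s)<v^0(s)$ at every state, for all sufficiently small $\lambda>0$.*

*(b) For every $\mu\in(0,1)$ and every common batch size $n$, the ratio $M^0/M^\mu$ is unbounded over deterministic rings and discount factors.*

*(c) For $0<\lambda<\mu<1$, every MDP and every profile $\nu$,*
$$\lim_{n\to\infty}\frac{M^\lambda}{M^\mu}\le\frac{\mu(1-\lambda)^2}{\lambda(1-\mu)^2}.$$

**Proof:** Let row $x$ of $\hat A_j$ be $\gamma^j$ times the empirical distribution of $s_j$ over the trajectories from $x$. Then $\hat B=\sum_{j\ge1}(1-\lambda)\lambda^{j-1}\hat A_j$, and $\xi(x)$ is an average of copies of $\sum_j(\gamma\lambda)^j\delta_j$. Put
$$w^\lambda=(I-\lambda^2Q)^{-1}\sigma^2,\qquad \Phi_\lambda(S)=\mathbf E[\hat BS\hat B^\top].$$
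The stationary error is centered and independent of the next batch, so
$$\Sigma^\lambda=\Phi_\lambda(\Sigma^\lambda)+\mathrm{diag}(w^\lambda/\mathbf n). \tag{5}$$
The map $\Phi_\lambda$ preserves $\preceq$ and contracts the largest-entry norm by a factor of at most $\gamma^2$.

(a) We have $\hat B=\hat A_1+\lambda(\hat A_2-\hat A_1)+O(\lambda^2)$, and $\mathbf E[\hat A_2\mid\hat A_1]=\hat A_1A$. Hence
$$\Phi_\lambda(S)=\Phi_0(S)-\lambda\,\Phi_0\big((I-A)S+S(I-A)^\top\big)+O(\lambda^2).$$
Also $w^\lambda=\sigma^2+O(\lambda^2)$. Expanding (5) therefore gives $W=\sum_{m\ge1}\Phi_0^m(Y)$, where
$$Y=(I-A)\Sigma^0+\Sigma^0(I-A)^\top=(I-A)\Sigma^0(I-A)^\top+\big(\Sigma^0-A\Sigma^0A^\top\big).$$
By Lemma 1 the last bracket is $\mathrm{diag}(\tau_1)$, so $Y\succeq\mathrm{diag}(\sigma^2/\mathbf n)$. By (5),
$$W\succeq\sum_{m\ge1}\Phi_0^m\big(\mathrm{diag}(\sigma^2/\mathbf n)\big)=\Sigma^0-\mathrm{diag}(\sigma^2/\mathbf n).$$
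By (1), the $s$th diagonal entry on the right is at least $\sum_{b\ge1}\sum_xA^b(s,x)^2\sigma^2(x)/n_x$. This is positive when $P$ is irreducible.

(b) Take a deterministic ring of $N$ states with fair signs as rewards. Then $\hat B$ is a deterministic circulant matrix. Its eigenvalues are $b(\omega)=(1-\mu)\gamma\omega/(1-\mu\gamma\omega)$, where $\omega^N=1$. By (5), $n(1-\gamma^2\mu^2)M^\mu$ is the average of $1/(1-|b(\omega)|^2)$ over these $\omega$. As $N\to\infty$, this tends to the average over the unit circle, which is
$$1+\frac{\gamma^2(1-\mu)^2}{\sqrt{(1-\gamma^2)\big(1-\gamma^2(1-2\mu)^2\big)}}.$$
For fixed $\mu\in(0,1)$, this is $O((1-\gamma)^{-1/2})$ as $\gamma\to1$. On the other hand, $nM^0=1/(1-\gamma^2)$.

(c) Let $B=\mathbf E\hat B$. As $n\to\infty$ we have $\Phi_\lambda(S)\to BSB^\top$, so (5) gives
$$nv^\lambda(s)\to u^\lambda(s):=\sum_x\frac{w^\lambda(x)}{\nu(x)}\sum_{m\ge0}B^m(s,x)^2 .$$
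For $m\ge1$ we have $B^m=\sum_{i\ge m-1}\binom{i}{m-1}(1-\lambda)^m\lambda^{i-m+1}A^{i+1}$. Therefore
$$\sum_{m\ge1}B^m(s,x)^2=(1-\lambda)^2\sum_{i,j\ge0}p_\lambda(i,j)\,A^{i+1}(s,x)\,A^{j+1}(s,x),$$
where $p_\lambda(i,j)$ is the probability that independent $\mathrm{Bin}(i,1-\lambda)$ and $\mathrm{Bin}(j,1-\lambda)$ variables are equal.

We will show that $\lambda p_\lambda(i,j)$ is nondecreasing in $\lambda$. Since $w^\lambda$ is also nondecreasing, so is $\lambda u^\lambda(s)/(1-\lambda)^2$, and (c) follows.

Put $\beta=1-2\lambda$, $z=y_1y_2$ and $a=1-\beta z$. Summing over the common value of the two binomials gives
$$\sum_{i,j}p_\lambda(i,j)y_1^iy_2^j=\frac1F,\qquad F=(1-\lambda y_1)(1-\lambda y_2)-(1-\lambda)^2z=a-\lambda(y_1+y_2).$$
We have $\partial_\lambda(\lambda/F)=(1-z)/F^2$, and we must show that this series has nonnegative coefficients. By symmetry it suffices to treat the monomials $y_1^rz^j$ with $r\ge0$.

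Let $E=a^2-4\lambda^2z=(1-z)(1-\beta^2z)$ and $\psi=2\lambda/(a+\sqrt E)$. Then $F=(\lambda/\psi)(1-\psi y_1)(1-\psi y_2)$. So the series in $z$ that multiplies $y_1^r$ in $1/F$ is $\psi^r/\sqrt E$.

Now treat $a$ as an independent variable, and use $1/F^2=-\partial_a(1/F)$ and $\partial_a\psi=-\psi/\sqrt E$. The series that multiplies $y_1^r$ in $(1-z)/F^2$ is then
$$\psi^r\left[\frac r{1-\beta^2z}+\frac{1-\beta z}{(1-z)^{1/2}(1-\beta^2z)^{3/2}}\right].$$
The series $\psi$ satisfies $\psi=\lambda+z\psi\big((1-\lambda)^2+\lambda(\psi-\lambda)\big)$, so its coefficients are nonnegative by induction. The logarithm of the last fraction is
$$\sum_{m\ge1}\Big(\frac12-\beta^m+\frac32\beta^{2m}\Big)\frac{z^m}m .$$
Its coefficients are positive, because $\frac12-t+\frac32t^2>0$ for all real $t$. So that fraction has nonnegative coefficients too. □

We do not claim that the constant in (c) is sharp.

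## 4 The Random Walk Revisited

The experiment in [6] uses a ring of five states, on which the chain advances with probability $0.95$ and otherwise stays put. There the asymptotes increased with $k$. For mean squared error averaged over states, the symmetry of the ring forces this, whatever the rewards.

Let $P$ be any circulant transition matrix, with eigenvalues $\eta_1,\dots,\eta_N$, and take $n$ trajectories per state. Let a bar denote the average over states, let $w_\infty=(I-Q)^{-1}\sigma^2$, and put
$$\rho_k=\frac1N\sum_{i=1}^N\frac{1-\gamma^{2k}}{1-|\gamma\eta_i|^{2k}}.$$
By Parseval's identity, $\sum_sA^b(s,x)^2=\frac1N\sum_i|\gamma\eta_i|^{2b}$ for every $x$. Averaging the two identities in (1) over states therefore gives
$$(1-\gamma^{2k})\bar v_k=\rho_k\bar\tau_k,\qquad (n-1)\bar\tau_k=(1-\gamma^{2k})(\bar w_\infty-\bar v_k).$$
Eliminating $\bar\tau_k$, we obtain the exact formula
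$$\bar v_k=\frac{\rho_k}{n-1+\rho_k}\,\bar w_\infty .$$

Each summand of $\rho_k$ has the form $(1-e^{-\alpha k})/(1-e^{-\alpha' k})$ with $0<\alpha\le\alpha'\le\infty$. Its logarithmic derivative in $k$ is nonnegative, because $t/(e^t-1)$ is decreasing. Hence $\bar v_k$ is nondecreasing in $k$.

For the parameters of [6], namely $\gamma=0.98$ and $n=40$, we find $\rho_1\approx0.43$. The averaged asymptote thus rises from about 44% of the Monte Carlo value at $k=1$ to the full value as $k\to\infty$.

## 5 Conclusion

We have determined the worst-case ratio between the asymptotic errors of any two backup lengths in phased TD. Under uniform sampling, no finite length is guaranteed to match another. Under on-policy sampling, one length is guaranteed to match another exactly when it divides it. For TD($\lambda$), the asymptotic error initially falls as $\lambda$ increases. We leave open the sharp constant in Theorem 5(c), and the analogue of Theorem 3 for the expected maximum error.
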